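# A Stabilized Recursive Quadratic Programming Iteration with Penalty-Independent Local Convergence and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez and Santos proved that the inner iteration of recursive quadratic programming has a convergence region and a rate that do not deteriorate as the penalty parameter $\mu$ tends to zero. Their theorem concerns equality constraints with linearly independent gradients. Here it is shown that the same iteration can have these properties only if every dependence among the constraint gradients comes from an exact linear relation among the constraints. A modified iteration, made of a stabilized step and a regularized multiplier estimate, is then analyzed. For all small $\mu\ge0$, it converges locally and Q-quadratically to a primal–dual stationary pair of the augmented Lagrangian subproblem, with radius and constant independent of $\mu$. Inequality constraints are allowed, and neither a constraint qualification nor strict complementarity is required. The hypotheses are Lipschitz second derivatives, existence of multipliers, and a second-order condition at the multiplier nearest to the fixed outer estimate. This condition follows from strong second-order sufficiency and reduces to noncriticality for equality constraints. With two more convex quadratic programs per iteration, the primal sequence alone converges Q-quadratically, again uniformly in $\mu$.

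**Key Words.** Recursive quadratic programming, augmented Lagrangian, degenerate constraints, stabilized Newton methods, uniform convergence.

## 1 Introduction

The *Recursive Quadratic Programming* (RQP) methods of Bartholomew-Biggs (Ref. [1]) apply Newton-like steps to an augmented Lagrangian of the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h_i(x)=0\ \ (i\in\mathcal E),\qquad h_i(x)\le0\ \ (i\in\mathcal I).\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. Write

$$L(x,y)=f(x)+y^Th(x),\qquad H(x,y)=\nabla^2_{xx}L(x,y),\qquad K=\{y\mid y_i\ge0,\ i\in\mathcal I\}.$$

Norms are Euclidean unless indicated. The projection onto a closed convex set $S$ is $\Pi_S$, and $N_S(y)$ is its normal cone, which is empty when $y\notin S$.

An outer iteration fixes a multiplier estimate $\lambda$ and a penalty parameter $\mu>0$. The inner iteration then seeks a stationary point of

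$$P_\mu(x)=f(x)+\frac\mu2\left(\|\Pi_K(\lambda+h(x)/\mu)\|^2-\|\lambda\|^2\right).\tag{2}$$

With $y=\Pi_K(\lambda+h(x)/\mu)$, the equation $\nabla P_\mu(x)=0$ becomes

$$\nabla_xL(x,y)=0,\qquad h(x)-\mu(y-\lambda)\in N_K(y).\tag{3}$$

For $\mu=0$, this is the Karush–Kuhn–Tucker (KKT) system of (1). When $\mathcal I=\emptyset$, Newton's method for (3) moves from $(x,y)$ to $(x+d,y^+)$, where

$$\nabla f(x)+H(x,y)d+h'(x)^Ty^+=0,\qquad h(x)+h'(x)d-\mu(y^+-\lambda)=0.\tag{4}$$

Gould (Ref. [2]) showed that systems of this form avoid the ill-conditioning of $\nabla^2P_\mu$. Martínez and Santos (Ref. [3], Theorems 2.3–2.5) proved that the nonlinear convergence of (4) is also insensitive to $\mu$. The convergence radius, the Q-quadratic rate of the pair and the Q-superlinear rate of the primal variable are all uniform for small $\mu$. (Their dual variable is $y-\lambda$.) They assume that there are no inequalities and that the KKT matrix is nonsingular, so the constraint gradients must be linearly independent.

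Degenerate constraints have since been treated by stabilized sequential quadratic programming (SQP), introduced by Wright (Ref. [4]). Hager (Ref. [5]) proved fast local convergence under strong second-order sufficiency, without a constraint qualification. The hypothesis was weakened to ordinary second-order sufficiency in Ref. [6] and, for equality constraints, to noncriticality of the multiplier in Ref. [7]. Recently, Hang and Sarabi (Ref. [8]) treated composite problems, and Wu, Wang and Hu (Ref. [9]) added a multiplier correction in their study of the primal rate. These results concern the KKT system, that is, $\mu=0$. They do not yield uniform estimates for (3): with dependent gradients, the constant that bounds the primal–dual error by the residual of (3) can grow like $1/\mu$.

Two works on the subproblem itself are closer to the present one. Fernández and Solodov (Ref. [10]) showed, under second-order sufficiency alone, that two Newtonian steps give an approximate stationary point accurate enough for superlinear convergence of the outer iteration. Their result is about that tolerance, whereas Ref. [3] is about convergence to the exact solution of (3) for a prescribed $\mu$. Izmailov and Solodov (Ref. [11]) obtained $O(\mu)$ estimates for quadratic penalty solutions under the strict Mangasarian–Fromovitz condition. They also proved local uniqueness and Lipschitz dependence under linear independence and strong second-order sufficiency.

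In this paper the uniform convergence theory of Ref. [3] is extended to problem (1) with no constraint qualification and no strict complementarity. Let $x^*$ be a KKT point, and let $y^*$ be its multiplier nearest to $\lambda$. Assume Lipschitz second derivatives and the second-order condition (A2) below. Then, for small $\mu\ge 0$, system (3) has a solution $\tilde z(\mu)=(\tilde x(\mu),\tilde y(\mu))$ within $O(\mu)$ of $(x^*,y^*)$. A modified RQP iteration, started in a ball around $\tilde z(\mu)$, generates pairs $z^k=(x^k,y^k)$ with

$$\|z^{k+1}-\tilde z(\mu)\|\le C\|z^k-\tilde z(\mu)\|^2.\tag{5}$$

Neither $C$ nor the radius depends on $\mu$. For a refined version and $k\ge1$, the right-hand side can be replaced by $C\|x^k-\tilde x(\mu)\|^2$. The iteration makes no rank decisions. Some modification of (4) is unavoidable: (4) can satisfy (5) uniformly only if the values of $h$ near $x^*$ lie in the range of $h'(x^*)$.

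Section 2 defines the iteration and proves the convergence theorems. Section 3 proves the limitation of (4) and gives examples. Section 4 lets $\mu$ change between iterations, and Section 5 contains final remarks.

## 2 The Stabilized Iteration for the Augmented System

The vector $\lambda$ is fixed throughout. The residual of (3) is measured by

$$r_\mu(x,y)=\|\nabla_xL(x,y)\|+\big\|y-\Pi_K\big(y+h(x)-\mu(y-\lambda)\big)\big\|.\tag{6}$$

For $\delta>0$, let $\Lambda(x,\delta)$ be the unique minimizer over $y\in K$ of

$$Q_{x,\delta}(y)=\tfrac12\|\nabla_xL(x,y)\|^2-h(x)^Ty+\tfrac\delta2\|y-\lambda\|^2.\tag{7}$$

If $x$ is a KKT point, let $\Lambda(x,0)$ be its multiplier nearest to $\lambda$. This is the only case in which $\delta=0$ will occur.

**Algorithm 2.1.** Given $\mu\ge0$ and $z^k=(x^k,y^k)$, proceed as follows.

*Step 1.* Put $(x,y)=z^k$ and $\sigma=r_\mu(x,y)$. Among the solutions $(d,w)$ of

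$$\begin{aligned}&\nabla f(x)+H(x,y)d+h'(x)^Tw=0,\\&h(x)+h'(x)d-\mu(w-\lambda)-\sigma(w-y)\in N_K(w),\end{aligned}\tag{8}$$

choose one nearest to $(0,y)$. Set $x^{k+1}=x^k+d$.

*Step 2.* Set $\rho=r_\mu(x^{k+1},w)$ and $y^{k+1}=\Lambda(x^{k+1},\mu+\rho)$.

System (8) is the optimality system of a quadratic program. It is the RQP step with the stabilizing term of Refs. [4] and [5], and the choice of the nearest solution is the usual localization of SQP theory.

Step 2 is a regularized least-squares multiplier estimate, an idea that goes back at least to Glad and Polak (Ref. [12]). For $\delta>0$, the vector $y=\Lambda(x,\delta)$ is characterized by the existence of $d$ with

$$\nabla f(x)+d+h'(x)^Ty=0,\qquad h(x)+h'(x)d-\delta(y-\lambda)\in N_K(y).\tag{9}$$

Thus, when $\mathcal I=\emptyset$, an iteration consists of two linear systems with the structure of (4). The two regularizations have different centers. Centering Step 1 at $y^k$ keeps the primal step accurate. Centering Step 2 at $\lambda$ corrects the components of the multiplier that the residual barely detects.

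The main results are Theorems 2.2 and 2.3, which give the uniform primal–dual and primal rates. Theorem 2.1 supplies the solution to which the iterates converge.

**Main Assumptions.**

(A1) The functions $f$ and $h$ have Lipschitz continuous second derivatives near $x^*$. The set $Y$ of all $y$ such that $(x^*,y)$ solves (3) with $\mu=0$ is nonempty.

Put $y^*=\Pi_Y(\lambda)$, $z^*=(x^*,y^*)$, $H^*=H(x^*,y^*)$ and $A^*=h'(x^*)$. Define

$$\mathcal A=\{i\mid h_i(x^*)=0\},\qquad\mathcal A_+=\mathcal E\cup\{i\in\mathcal I\mid y_i^*>0\},\qquad\mathcal A_0=\mathcal A\setminus\mathcal A_+ .$$

A subscript $J$ selects the rows with indices in $J$, and $T_J=\ker A_J^*$.

(A2) The quadratic form of $H^*$ is nondegenerate on $T_{\mathcal A_+}$. It has the same number $\nu$ of negative eigenvalues on $T_{\mathcal A_+}$ as on $T_{\mathcal A}$.

Strong second-order sufficiency at $y^*$ is the case $\nu=0$. If $\mathcal I=\emptyset$, (A2) says that $y^*$ is noncritical in the sense of Ref. [7], which is true under the hypotheses of Ref. [3]. With independent active gradients, (A2) is the inertia form of Kojima's strong stability condition (see Ref. [13]). No such independence is assumed here.

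Call $J$ *admissible* if $\mathcal A_+\subset J\subset\mathcal A$. The number of negative eigenvalues of a form cannot increase when the form is restricted to a subspace, and neither can the number of nonpositive ones. Since $T_{\mathcal A}\subset T_J\subset T_{\mathcal A_+}$, the form of $H^*$ is nondegenerate on $T_J$ and has $\nu$ negative eigenvalues there, for every admissible $J$.

Define

$$K_0=\{y\mid y_i\ge0\ (i\in\mathcal A_0),\ \ y_i=0\ (i\notin\mathcal A)\}.$$

Comparing components shows that, for $y$ near $y^*$ and $v$ near $h(x^*)$,

$$v\in N_K(y)\iff v\in N_{K_0}(y).\tag{10}$$

Each nonempty cone $N_{K_0}(y)$ contains all multiples of $h(x^*)$.

In what follows, the constants in $O(\cdot)$ and the neighborhoods implied by "near" and "small" may depend on $f$, $h$, $x^*$ and $\lambda$, but never on $\mu$. In particular, $r_\mu(z)$ is small when $(z,\mu)$ is near $(z^*,0)$.

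The first lemma replaces the uniform bound on the inverse Jacobian used in Ref. [3].

**Lemma 2.1.** Let $B^*$ be $H^*$ or the identity, and fix $R>0$. There exist $\varepsilon,C>0$ with the following property. Suppose that $B$ is symmetric, $\|B-B^*\|\le\varepsilon$, $0<\delta\le\varepsilon$ and $\|A-A^*\|\le R\delta$. Then

$$Bd+A^Ty=p,\qquad q+Ad-\delta y\in N_{K_0}(y)\tag{11}$$

has a unique solution $(d,y)$, which depends continuously on $(p,q)$. If $(\bar d,\bar y)$ solves (11) with $(p,q)$ replaced by $(p+\alpha,q+\beta)$, then

$$\|d-\bar d\|\le C(\|\alpha\|+\|\beta\|),\qquad\|y-\bar y\|\le C(\|\alpha\|+\|\beta\|/\delta).\tag{12}$$

The vectors $\alpha$ and $\beta$ will be called the *defects* of $(\bar d,\bar y)$.

**Proof.** If $B^*$ is the identity, read $\nu=0$ in this proof. For admissible $J$, let

$$M_J=\begin{pmatrix}B&A_J^T\\A_J&-\delta I\end{pmatrix}.$$

Take an orthogonal matrix $(U_1\ U_2)$ whose first $s$ columns $U_1$ form a basis of the range of $A_J^*$. Put $A_j=U_j^TA_J$ for $j=1,2$, so that $\|A_2\|\le R\delta$. Use the same subscripts for the components of vectors in this basis.

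In the system $M_J(d,y_J)=(\alpha,\beta_J)$, the last block gives $y_2=(A_2d-\beta_2)/\delta$. What remains is

$$\begin{pmatrix}B+A_2^TA_2/\delta&A_1^T\\A_1&-\delta I\end{pmatrix}\begin{pmatrix}d\\y_1\end{pmatrix}=\begin{pmatrix}\alpha+A_2^T\beta_2/\delta\\\beta_1\end{pmatrix}.$$

This matrix is within $O(\varepsilon)$ of

$$\begin{pmatrix}B^*&\hat A^T\\\hat A&0\end{pmatrix},\qquad\hat A=U_1^TA_J^*.$$

The matrix $\hat A$ has full row rank $s$ and kernel $T_J$. Hence the inertia of the last displayed matrix is that of $B^*$ on $T_J$, plus $s$ positive and $s$ negative eigenvalues (Ref. [14]). It is therefore nonsingular, with $s+\nu$ negative eigenvalues.

For small $\varepsilon$, it follows that $M_J$ is nonsingular, has $|J|+\nu$ negative eigenvalues, and satisfies

$$\|d\|+\|y_1\|=O(\|\alpha\|+\|\beta\|),\qquad\|y_2\|\le R\|d\|+\|\beta\|/\delta .$$

There are finitely many $J$, so the constants can be taken independent of $J$.

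Let $-G$ be the Schur complement of $M_{\mathcal A_+}$ in $M_{\mathcal A}$. By additivity of inertia it has $|\mathcal A_0|$ negative eigenvalues, so $G$ is positive definite. Eliminating $d$ and $y_{\mathcal A_+}$ reduces (11) to

$$t\ge0,\qquad Gt+c\ge0,\qquad t^T(Gt+c)=0,$$

where $t=y_{\mathcal A_0}$ and $c$ is linear in $(p,q)$. These are the optimality conditions of a strictly convex quadratic program. Their solution is unique, continuous and piecewise linear in $c$.

Finally, the segment from $(p,q)$ to $(p+\alpha,q+\beta)$ splits into finitely many pieces. On each piece there is an admissible $J$ such that $y$ vanishes outside $J$ and $M_J(d,y_J)=(p,-q_J)$ for the current data. Adding the preceding estimates over the pieces gives (12). □

The next lemma is a form of the error bound associated with noncritical multipliers (compare Ref. [7]).

**Lemma 2.2.** For $(x,y)$ near $z^*$ and small $\mu\ge0$,

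$$\|x-x^*\|=O(\mu+r_\mu(x,y)).\tag{13}$$

**Proof.** Put $r=r_\mu(x,y)$, $u=x-x^*$ and $y'=\Pi_K(y+h(x)-\mu(y-\lambda))$. Then $\|y'-y\|\le r$. The characterization of the projection and (10) give

$$\nabla_xL(x,y')=O(r),\qquad h(x)-\mu(y'-\lambda)+O(r)\in N_{K_0}(y').\tag{14}$$

Let $J=\mathcal A_+\cup\{i\in\mathcal A_0\mid y_i'>0\}$. Then $h_J(x)=O(\mu+r)$, and $y'-y^*$ vanishes outside $J$. Taylor's formula yields

$$H^*u+(A^*)^T(y'-y^*)=O\big(r+\|u\|^2+\|u\|\,\|y'-y^*\|\big),\qquad A_J^*u=O(\mu+r+\|u\|^2).$$

Projecting the first relation onto $T_J$ removes the term $(A^*)^T(y'-y^*)$. The linear map $u\mapsto(\Pi_{T_J}H^*u,\ A_J^*u)$ is injective, because $H^*$ is nondegenerate on $T_J$. Therefore

$$\|u\|=O(\mu+r)+O(\|u\|+\|y'-y^*\|)\,\|u\| .$$

The last term is absorbed by the left-hand side in a small neighborhood. □

By (13), the matrix $A=h'(x)$ satisfies $\|A-A^*\|\le R\delta$ for $\delta=\mu+r_\mu(x,y)$, with a fixed $R$. This is what makes Lemma 2.1 applicable below.

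**Theorem 2.1.** Assume (A1) and (A2). There exist $\bar\mu,R_0>0$ and a neighborhood $V$ of $z^*$ such that, for every $\mu\in[0,\bar\mu]$, system (3) has a solution $\tilde z(\mu)=(\tilde x(\mu),\tilde y(\mu))\in V$ with

$$\|\tilde z(\mu)-z^*\|\le R_0\mu,\qquad\|x-\tilde x(\mu)\|=O(r_\mu(x,y))\quad\text{for }(x,y)\in V.\tag{15}$$

For $\mu>0$, it is the only solution in $V$.

**Proof.** Set $\tilde z(0)=z^*$. Near $y^*$, the polyhedron $Y$ coincides with $\{y\in K_0\mid(A^*)^Ty=-\nabla f(x^*)\}$. Since $y^*=\Pi_Y(\lambda)$, there is $\xi\in\mathbb R^n$ such that

$$\lambda-y^*+A^*\xi\in N_{K_0}(y^*).\tag{16}$$

*Existence.* Define the remainders

$$a(u,y)=\nabla_xL(x^*+u,y)-H^*u-(A^*)^T(y-y^*),\qquad b(u)=h(x^*+u)-h(x^*)-A^*u .$$

For some constant $c$, they satisfy $\|a\|\le c\|u\|(\|u\|+\|y-y^*\|)$ and $\|b\|\le c\|u\|^2$.

For small $\mu>0$, let $\Phi(u,y)=(u^+,y^+)$ be the solution of (11) with

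$$B=H^*,\quad A=A^*,\quad\delta=\mu,\quad p=(A^*)^Ty^*-a(u,y),\quad q=h(x^*)+b(u)+\mu\lambda .$$

The map $\Phi$ is continuous. By (16), the pair $(\mu\xi,y^*)$ has defects $\mu H^*\xi+a$ and $-b$. So (12) gives a constant $c_1$ with

$$\|u^+\|\le c_1(\mu+\|a\|+\|b\|),\qquad\|y^+-y^*\|\le c_1(\mu+\|a\|+\|b\|/\mu).$$

Consider the set

$$\|u\|\le2c_1\mu,\qquad\|y-y^*\|\le c_1(2+4cc_1^2)\mu .$$

On it, $\|b\|/\mu\le4cc_1^2\mu$, and $\|a\|+\|b\|=O(\mu^2)$ is at most $\mu$ when $\mu$ is small. Thus $\Phi$ maps the set into itself and has a fixed point $(u,y)$, by Brouwer's theorem. By (10), $(x^*+u,y)$ solves (3). This defines $\tilde z(\mu)$ and proves the first part of (15).

*Error bound.* Omit the argument $\mu$, and put $r=r_\mu(x,y)$, $\delta=\mu+r$, $e=\|x-\tilde x\|$ and $\eta=\|x-x^*\|+\mu$. If $\delta=0$, then $e=0$ by (13). Otherwise, consider (11) with

$$B=H^*,\quad A=h'(x),\quad p=-\nabla f(x),\quad q=h(x)+\mu\lambda+r\tilde y .$$

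By (14), the pair $(0,y')$ has defects $O(r)$. Since $\tilde z$ solves (3), the pair $(\tilde x-x,\tilde y)$ has defects

$$\nabla_xL(x,\tilde y)+H^*(\tilde x-x)=O(\eta e),\qquad h(\tilde x)-h(x)-h'(x)(\tilde x-x)=O(e^2).$$

Comparing both pairs with the solution of (11), and using $e=O(\eta)$, gives $e=O(r+\eta e)$. Hence $e=O(r)$ when $V$ and $\bar\mu$ are small.

*Uniqueness.* A solution in $V$ has $r=0$, so $x=\tilde x$. If $\mu>0$, then also $y=\Pi_K(\lambda+h(\tilde x)/\mu)=\tilde y$. □

The residual need not bound $\|y-\tilde y(\mu)\|$ uniformly in $\mu$. The next lemma shows that it does bound the error of the recomputed multiplier.

**Lemma 2.3.** Fix $R>0$. If $\delta>0$ is small, $0\le\mu\le\delta$ and $\|x-x^*\|\le R\delta$, then

$$\|\Lambda(x,\delta)-\tilde y(\mu)\|=O(\|x-\tilde x(\mu)\|+\delta-\mu).\tag{17}$$

Consequently, for $(x,w)$ near $z^*$ and small $\mu\ge0$,

$$\|\Lambda(x,\mu+r_\mu(x,w))-\tilde y(\mu)\|=O(r_\mu(x,w)).\tag{18}$$

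**Proof.** There are vectors $\xi_\mu=O(1)$ and $\theta_\mu=O(\mu)$ such that

$$n_1:=\lambda-\tilde y+A^*\xi_\mu+\theta_\mu\in N_{K_0}(\tilde y).$$

For $\mu=0$, this is (16). For $\mu>0$, take $\xi_\mu=(\tilde x-x^*)/\mu$ and $\theta_\mu=b(\tilde x-x^*)/\mu$. Then $n_1=(n_2-h(x^*))/\mu$, where

$$n_2:=h(\tilde x)-\mu(\tilde y-\lambda)\in N_{K_0}(\tilde y).$$

The inclusion for $n_2$ also holds when $\mu=0$.

Put $\tau=\delta-\mu$ and $e=\|x-\tilde x\|$, so that $e=O(\delta)$. System (9), with $K_0$ in place of $K$, is an instance of (11) with $B=I$ and $A=h'(x)$. Test it with the pair $(\bar d,\tilde y)$, where

$$\bar d=\tilde x-x+\tau\xi_\mu .$$

The first defect is $\bar d+\nabla_xL(x,\tilde y)=O(e+\tau)$. For the second,

$$h(x)+A\bar d-\delta(\tilde y-\lambda)=n_2+\tau n_1+O(e^2)+\tau\big((A-A^*)\xi_\mu-\theta_\mu\big).$$

The vector $n_2+\tau n_1$ belongs to the convex cone $N_{K_0}(\tilde y)$, and the remaining terms are $O(\delta(e+\tau))$. The factor $\delta$ cancels the denominator in (12). Thus the solution $(d,y)$ satisfies

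$$\|d\|+\|y-\tilde y\|=O(e+\tau)=O(\delta).$$

By (10) it also solves (9), so $y=\Lambda(x,\delta)$. This proves (17).

For (18), take $\delta=\mu+r_\mu(x,w)$ and use (13) and (15). If this $\delta$ is zero, then $x=x^*$ and $\Lambda(x,0)=y^*=\tilde y(0)$. □

**Theorem 2.2.** Assume (A1) and (A2). There exist $\hat\mu,\varepsilon,C>0$, with $C\varepsilon\le1/2$, such that the following holds for every $\mu\in[0,\hat\mu]$. If $\|z^0-\tilde z(\mu)\|\le\varepsilon$, then Algorithm 2.1 defines a unique sequence, and for all $k\ge0$,

$$\|z^{k+1}-\tilde z(\mu)\|\le C\|z^k-\tilde z(\mu)\|^2,\qquad\|z^k-\tilde z(\mu)\|\le\varepsilon\,2^{\,1-2^k}.\tag{19}$$

**Proof.** Consider one iteration from $z=(x,y)$, with $\mu$ and $E=\|z-\tilde z\|$ small. Put $e=\|x-\tilde x\|$ and $\sigma=r_\mu(z)$. The function $r_\mu$ vanishes at $\tilde z$ and is locally Lipschitz, uniformly in $\mu$. Together with (15), this gives

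$$e=O(\sigma),\qquad\sigma=O(E).$$

It will first be shown that Step 1 has a unique outcome, and that

$$\|x+d-\tilde x\|=O(\sigma E),\qquad\|w-\tilde y\|=O(E),\qquad r_\mu(x+d,w)=O(\sigma E).\tag{20}$$

If $\sigma=0$, then $(d,w)=(0,y)$ and (20) holds. Suppose that $\sigma>0$. System (8), with $K_0$ in place of $K$, is (11) with

$$B=H(x,y),\quad A=h'(x),\quad\delta=\mu+\sigma,\quad p=-\nabla f(x),\quad q=h(x)+\mu\lambda+\sigma y .$$

Lemma 2.1 applies, by (13). The pair $(\tilde x-x,\tilde y)$ has defects

$$\begin{aligned}\alpha&=\nabla_xL(x,\tilde y)+H(x,y)(\tilde x-x)=O(eE),\\\beta&=h(\tilde x)-h(x)-h'(x)(\tilde x-x)+\sigma(\tilde y-y)=O(e^2+\sigma E).\end{aligned}$$

Both are $O(\sigma E)$. Since $\sigma\le\delta$, (12) gives the first two estimates in (20) for the solution $(d,w)$ of (11). In particular, $\|d\|=O(\sigma)$ and $\|w-y\|=O(E)$.

By (10), this pair solves (8). Any solution of (8) at least as near to $(0,y)$ also lies where (10) applies. It therefore solves (11) and equals $(d,w)$. So Step 1 has a unique outcome.

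Next, (8) and Taylor's formula give

$$\begin{aligned}&\nabla_xL(x+d,w)=(H(x,w)-H(x,y))d+O(\|d\|^2)=O(\sigma E),\\&h(x+d)-\mu(w-\lambda)+O(\|d\|^2+\sigma\|w-y\|)\in N_K(w).\end{aligned}$$

Recall that $w=\Pi_K(w+v)$ for $v\in N_K(w)$, and that $\Pi_K$ is nonexpansive. The third estimate in (20) follows.

The pair $(x+d,w)$ is near $z^*$, so (18) shows that Step 2 produces a multiplier within $O(\sigma E)$ of $\tilde y$. Hence the new error is at most $CE^2$, with $C$ independent of $\mu$. Decrease $\varepsilon$ so that $C\varepsilon\le1/2$. Then the iterates remain in the ball, and (19) follows by induction. □

**Remarks.** By (19), an error $\eta<\varepsilon$ is reached in at most $\lceil\log_2(1+\log_2(\varepsilon/\eta))\rceil$ iterations, for every $\mu\in[0,\hat\mu]$.

If $\nu=0$ and $\mu>0$ is small, then $\tilde x(\mu)$ is a strict local minimizer of $P_\mu$. Indeed, each smooth piece of $P_\mu$ that is active at $\tilde x$ has zero gradient there. Its Hessian is $H(\tilde z)+h_J'(\tilde x)^Th_J'(\tilde x)/\mu$ for some admissible $J$. This matrix is the Schur complement of $-\mu I$ in $M_J$, so it is positive definite by the inertia count in Lemma 2.1.

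A Q-rate for the pair does not imply a Q-rate for $x^k$. To obtain one, the regularization is reduced to the order of the primal error by the following additional step. It consists of two convex quadratic programs and needs no new function or derivative values.

*Step 3.* Let $v$ be any minimizer of $Q_{x^{k+1},\mu}$ over

$$\mathcal B=\{v\in K\mid\|v-y^{k+1}\|_\infty\le\sqrt\rho\,\}.$$

Replace $y^{k+1}$ by $\Lambda\big(x^{k+1},\mu+r_\mu(x^{k+1},v)\big)$.

**Theorem 2.3.** Assume (A1) and (A2), and add Step 3 to Algorithm 2.1. For suitable $\hat\mu,\varepsilon,C>0$, every $\mu\in[0,\hat\mu]$ and every $z^0$ with $\|z^0-\tilde z(\mu)\|\le\varepsilon$, the iteration is well defined and (19) holds. Moreover, for all $k\ge1$,

$$\|y^k-\tilde y(\mu)\|\le C\|x^k-\tilde x(\mu)\|,\qquad\|z^{k+1}-\tilde z(\mu)\|\le C\|x^k-\tilde x(\mu)\|^2 .\tag{21}$$

**Proof.** Write $x=x^{k+1}$, $A=h'(x)$ and $e=\|x-\tilde x\|$. By (18), the output of Step 2 is within $O(\rho)$ of $\tilde y$. Since $\rho$ is small, $\tilde y\in\mathcal B$ and $\|v-\tilde y\|=O(\sqrt\rho)$. Put

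$$t=v-\tilde y,\qquad g=\nabla_xL(x,v),\qquad s=h(\tilde x)-\mu(\tilde y-\lambda)\in N_K(\tilde y).$$

The optimality of $v$ over $\mathcal B$ gives

$$\big(Ag-h(x)+\mu(v-\lambda)\big)^Tt\le0 .$$

Substitute $h(x)=h(\tilde x)+A(x-\tilde x)+O(e^2)$ and $A^Tt=g-\nabla_xL(x,\tilde y)=g+O(e)$. The result is

$$\|g\|^2+\mu\|t\|^2-s^Tt\le O(e\|g\|+e^2).$$

Here $-s^Tt=\sum_{i\in\mathcal I}|s_i|v_i\ge0$, because $s^T\tilde y=0$, $s_{\mathcal E}=0$ and $s_{\mathcal I}\le0$. It follows that

$$\|g\|=O(e),\qquad\mu\|t\|=O(e),\qquad\min\{v_i,|s_i|\}\le\sqrt{v_i|s_i|}=O(e)\quad(i\in\mathcal I).$$

The components of $v-\Pi_K(v+s)$ are $0$ for $i\in\mathcal E$ and $\min\{v_i,|s_i|\}$ for $i\in\mathcal I$. Also,

$$h(x)-\mu(v-\lambda)=s-\mu t+O(e)=s+O(e).$$

Therefore $r_\mu(x,v)=O(e)$. Applying (18) to $(x,v)$ shows that the new $y^{k+1}$ is within $O(e)$ of $\tilde y$.

By (20), $e=O(\|z^k-\tilde z\|^2)$. So the induction in Theorem 2.2 goes through with new constants, and the first inequality in (21) holds for $k\ge1$. Substituting it into (19), enlarging $C$ and decreasing $\varepsilon$ gives the second. □

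## 3 The Unmodified Iteration and Some Examples

The next theorem explains why (4) had to be changed. It uses only the linearized constraint in (4), so it applies whatever matrix is used in place of $H(x,y)$.

**Theorem 3.1.** Let $\mathcal I=\emptyset$, let $h$ be $C^2$ on the ball $\|x-x^*\|<\varepsilon$, and let $h(x^*)=0$. Let $0\le\theta<1/2$, $M>0$, $\mu_j\downarrow0$ and $\tilde x_j\to x^*$. Suppose that, for each $x$ in the ball and all large $j$, there is $(x^+,y^+)$ such that

$$h(x)+h'(x)(x^+-x)=\mu_j(y^+-\lambda),\qquad\|y^+\|\le M,\qquad\|x^+-\tilde x_j\|\le\theta\|x-\tilde x_j\| .$$

Then $h(x)$ belongs to the range of $h'(x^*)$ for every $x$ in the ball.

**Proof.** Take $x^*=0$. Passing to a limit along a subsequence gives, for each $x$, a point $x^+$ with

$$h(x)+h'(x)(x^+-x)=0,\qquad\|x^+\|\le\theta\|x\| .\tag{22}$$

Suppose that the conclusion fails at $x_0$. Then there is $w\in\ker h'(0)^T$ such that $\varphi=w^Th$ satisfies $\varphi(x_0)>0$. Note that $\varphi(x)=O(\|x\|^2)$.

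Choose $p$ with $1/(1-\theta)<p<2$. The function $\psi(x)=\varphi(x)/\|x\|^p$, with $\psi(0)=0$, is continuous. Let $\bar x$ maximize it over $\|x\|\le\|x_0\|$. Then $\varphi(\bar x)>0$, $\bar x\ne0$, and $\nabla\psi(\bar x)$ is a nonnegative multiple of $\bar x$. Consequently,

$$\nabla\varphi(\bar x)=\kappa\bar x\quad\text{with}\quad\kappa\ge p\,\varphi(\bar x)/\|\bar x\|^2 .$$

Now (22), applied at $\bar x$, gives

$$\varphi(\bar x)=\kappa\,\bar x^T(\bar x-x^+)\ge\kappa(1-\theta)\|\bar x\|^2\ge p(1-\theta)\varphi(\bar x)>\varphi(\bar x),$$

a contradiction. □

Suppose that (4) satisfies (5) for all small $\mu>0$, with radius and constant independent of $\mu$. Starting from $(x,\tilde y(\mu))$ shows that the hypotheses of Theorem 3.1 hold on a small ball. Hence an orthogonal transformation turns the constraints into some with independent gradients and others that vanish identically near $x^*$.

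Conversely, in that situation the vanishing constraints decouple from (4) for $\mu>0$. Under (A1) and (A2), the theorem of Ref. [3] applies to the remaining ones. Exact linear redundancy is thus the only degeneracy compatible with a uniform estimate (5) for the iteration (4).

Even constant rank is not enough. For $n=1$ and $h(x)=(x,x^2)^T$, multiplying the second equation of (4) by $(-2x,1)$ gives

$$\|y^+-\lambda\|\ge\frac{x^2}{\mu\sqrt{1+4x^2}} .$$

**Example 3.1.** Consider the standard degenerate problem of minimizing $x^2/2$ subject to $x^2=0$, with $\lambda=0$. The Main Assumptions hold, and $\tilde z(\mu)=(0,0)$. Iteration (4) is

$$x^+=\frac{2x(\mu y+x^2)}{\mu(1+2y)+4x^2},\qquad y^+=\frac{x^2(2y-1)}{\mu(1+2y)+4x^2}.$$

If $x^2\ge\mu$ and $y\in[-1/2,0]$, then $|x^+|\ge|x|/5$ and $y^+\in[-1/2,0]$. Starting from $(x^0,0)$, at least $\log_5(|x^0|/\sqrt\mu)$ iterations are therefore needed to reach $|x|<\sqrt\mu$.

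For Algorithm 2.1, Step 1 gives

$$x^+=\frac{2x(\mu y+x^2)}{(\mu+\sigma)(1+2y)+4x^2},\qquad\sigma=|x(1+2y)|+|x^2-\mu y| .$$

When $|y|\le1/4$, this implies $|x^+|\le4|x|(|y|+2|x|)$, for every $\mu$.

**Example 3.2.** Minimize $x_1+\frac12(x_1^2+x_2^2)$ subject to $-x_1\le0$, $x_1+x_2^2\le0$ and $x_2\le0$. At $x^*=0$,

$$Y=\{(1+t,t,0)\mid t\ge0\}.$$

The Mangasarian–Fromovitz and constant rank conditions fail, and no multiplier is strictly complementary. The Hessian of the Lagrangian is positive definite on $Y$, so Theorems 2.1–2.3 apply for each fixed $\lambda$.

**Example 3.3.** Ordinary second-order sufficiency cannot replace (A2) in Theorem 2.1. With $\lambda=0$, minimize

$$x_3+\tfrac12(x_1^2+x_2^2)+2x_1x_2+x_3(x_1+x_2)$$

subject to $x_3=0$, $-x_1\le0$ and $-x_2\le0$. At the origin the constraint gradients are independent, and the Hessian is positive on nonzero critical directions.

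Put $\gamma=\mu/(1-4\mu+2\mu^2)$. For small $\mu>0$, system (3) has a solution with

$$(x_1,x_2)=((1-\mu)\gamma,\,-\mu\gamma),$$

and a second one with these two coordinates exchanged. Both tend to $z^*$ as $\mu\to0$.

## 4 The Homotopic Approach

Penalty methods may be viewed as following the curve $\tilde z(\mu)$. Under regularity assumptions, Gould (Ref. [15]) showed how to follow it with few Newton steps and a suitably controlled decrease of $\mu$. Martínez and Santos suggested that uniform convergence should permit large decreases with a fixed number of inner steps. For Algorithm 2.1 this is true locally, with one iteration per parameter value and no constraint qualification.

**Theorem 4.1.** Assume (A1) and (A2), and let $\varepsilon$ and $C$ be as in Theorem 2.2. There is $\mu_*>0$ with the following properties.

(i) The curve $\tilde z$ is Lipschitz continuous on $[0,\mu_*]$.

(ii) Suppose that $\|z^0-z^*\|\le\varepsilon/2$ and that iteration $k$ uses an arbitrary $\mu_k\in[0,\mu_*]$. Then the sequence is well defined, and

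$$\|z^{k+1}-z^*\|\le2C\|z^k-z^*\|^2+2R_0\mu_k .\tag{23}$$

In particular, $z^k\to z^*$ whenever $\mu_k\to0$. The convergence is Q-quadratic for $\mu_k=\min\{\mu_*,r_0(z^k)^2\}$.

**Proof.** Let $0\le\mu<\mu'$ be small. Since $r_\mu(\tilde z(\mu'))=O(\mu'-\mu)$, (15) gives

$$\|\tilde x(\mu')-\tilde x(\mu)\|=O(\mu'-\mu).$$

By (9), $\tilde y(\mu')=\Lambda(\tilde x(\mu'),\mu')$. So (17), with $\delta=\mu'$, gives the same bound for $\tilde y$. This proves (i).

Take also $\mu_*\le\hat\mu$ and $R_0\mu_*\le\varepsilon/8$. If $\|z^k-z^*\|\le\varepsilon/2$, Theorem 2.2 applies and yields

$$\|z^{k+1}-z^*\|\le C(\|z^k-z^*\|+R_0\mu_k)^2+R_0\mu_k .$$

Because $C\varepsilon\le1/2$, the right-hand side is at most $\varepsilon/2$, and it is bounded by the right-hand side of (23). Induction proves (23).

Since $2C\|z^k-z^*\|\le1/2$, convergence follows when $\mu_k\to0$. For the last choice of $\mu_k$, decrease $\varepsilon$ in Theorem 2.2 if necessary. Then $r_0(z^k)=O(\|z^k-z^*\|)$ and (23) give both convergence and the quadratic rate. □

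## 5 Final Remarks

Ref. [3] showed that, for regular constraints, it pays to omit the restoration $y=\lambda+h(x)/\mu$ after each Newton step. For degenerate constraints, the multiplier produced by that step can be unbounded as $\mu\to0$, or the primal step can lose its speed. Stabilizing the step and recomputing the multiplier, both with parameters of the order of $\mu$ plus the residual, recovers the uniform behavior.

The results are local. The outer estimate $\lambda$ is fixed, the starting multiplier must be near $\Pi_Y(\lambda)$, and uniqueness is asserted in a primal–dual neighborhood. For $\mu=0$ alone, quadratic convergence to some multiplier is known under weaker second-order hypotheses (Ref. [6]). The contribution here is a single radius and a single constant for the whole interval $[0,\hat\mu]$.

Exact second derivatives are used throughout, so the conjecture of Ref. [3] on quasi-Newton versions is not settled. Globalization and computational testing are left for future work.
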